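# Worst-case boundary crossing for multivariate martingales with deterministic terminal quadratic variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous martingale in $\mathbb R^d$ with deterministic terminal quadratic variation $\Sigma$ ends with law $\mathcal N(0,\Sigma)$. For $d\ge2$, however, $\Sigma$ does not determine the probability that its path leaves a given set. We study the worst case.

For every positive definite $\Sigma$ and every open convex set whose complement has $\mathcal N(0,\Sigma)$-measure $p$, the worst-case exit probability is at most $2p$ and at least its value for a symmetric slab, which is $2p-O(p^9\log^4(1/p))$. When $p\le1/2$, it equals $2p$ if and only if the outer normals of the set are pairwise nonnegatively correlated. The lower bounds use martingales that accumulate covariance at most twice as fast as Brownian motion. In the equality case, no smaller speed suffices in all dimensions. As an application, for hyper-rectangles we construct conditionally Gaussian martingale difference sequences of length $n$ that come within $O(n^{-1/2}\log(n\log_+d))$ of these lower bounds.

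## 1 Introduction

This note concerns the paths of $d$-dimensional martingales whose terminal quadratic variation is deterministic. Let $X_1,\dots,X_n$ be martingale differences in $\mathbb R^d$, with partial sums $S_k$ and conditional covariances $V_k=\mathbb E[X_kX_k^\top\mid\mathscr F_{k-1}]$. We adopt the standing hypothesis of Wu, Le, Kuchibhotla and Rinaldo (2026).

**Assumption 1.1.** For a deterministic positive definite matrix $\Sigma$, $\ \sum_{k=1}^nV_k=n\Sigma$ almost surely.

The assumption prescribes the total covariance. The order in which different directions receive their share is free and may depend on the past. We ask what this freedom can do to
$$
\mathbb P\big(S_k/\sqrt n\notin A\ \text{ for some }0\le k\le n\big),\tag{1}
$$
where $A$ is a hyper-rectangle or another convex set. This is the error rate of a simultaneous band that is checked after every observation. The benchmark is the error rate of a single Gaussian look,
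$$
p=\mathbb P(G\notin A),\qquad G\sim\mathcal N(0,\Sigma).
$$

For the terminal value, the order is asymptotically irrelevant. The univariate theory includes the sharp rates of Bolthausen (1982). High-dimensional bounds were obtained by Belloni and Oliveira (2018), Kojevnikov and Song (2022), Rubtsov et al. (2026) and Wu et al. (2026). Su and Sun (2026) found the optimal rates over hyper-rectangles under several tail conditions. These results describe $S_n$ and do not determine (1).

In dimension one, the order is also irrelevant for (1), since a continuous martingale is a time-changed Brownian motion. By Knight's theorem, the same holds for hyper-rectangles if the coordinates are orthogonal *at all times* (Revuz and Yor, 1999, Chapter V). With only the terminal matrix prescribed, Lévy's reflection argument still gives the upper bound $2p$. Brownian motion can be far from this bound: for equicorrelated coordinates in high dimension, its exit probability from an orthant is $p+o(1)$.

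Related extremal problems impose other constraints. Blackwell and Dubins (1963) and Azéma and Yor (1979) fix the terminal law of a real martingale. Larsson and Ruf (2024) fix the trace of the quadratic variation and study exit times. To our knowledge, the worst case under the matrix constraint has not been studied.

We show that the reflection bound is nearly attained for *every* open convex set and *every* positive definite covariance (Theorem 2.1). For $p\le0.05$, the gap is below $10^{-8}$. Theorem 2.2 characterizes equality when $p\le1/2$. Theorem 2.3 shows that speed two is a sharp threshold, and Theorem 2.4 gives a finite-sample construction under Assumption 1.1. We do not determine the exact worst case for general sets outside the equality class, nor the smallest possible exit probability.

The lower bounds rest on an idea from stochastic localization (Eldan, 2013). One steers the process so that the expectation of a test function stays fixed until a single direction remains. Constrained localization appears in Klartag (2018). The reduction to rank one is due to Eldan, Koehler and Zeitouni (2022), who used it for Ising models as a counterpart of the needle decomposition of Kannan, Lovász and Simonovits (1995). We apply it to exit problems and prove the speed bound, the preservation of nonnegative correlations and the finite-sample estimate that this application needs.

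**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\lambda_1\ge\lambda_2$ for the two largest eigenvalues of a symmetric matrix. The standard normal density and tail are $\varphi$ and $\bar\Phi$, and $W$ is a standard real Brownian motion. We set $\log_+d=\max\{1,\log d\}$. The letter $C$ and the symbol $\lesssim$ involve absolute constants only.

## 2 Problem setting and Results

Throughout, $\Sigma$ is positive definite and $A\ne\mathbb R^d$ is nonempty, open and convex. Hyper-rectangles are open and may have infinite sides.

We first treat continuous martingales, for which there is no Gaussian approximation error. For $\beta\in[1,\infty]$, let $\mathscr M_\beta$ be the class of continuous martingales $(M_t)_{0\le t\le1}$ with $M_0=0$ such that, almost surely,
$$
\langle M\rangle_1=\Sigma,\qquad \langle M\rangle_t-\langle M\rangle_s\preceq\beta(t-s)\Sigma\quad(s\le t).
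$$
The second condition is void for $\beta=\infty$. We call $\beta$ the *speed*. The class $\mathscr M_1$ consists of Brownian motion with covariance $\Sigma$.

Every $M\in\mathscr M_\infty$ has $M_1\sim\mathcal N(0,\Sigma)$, because $\exp(i\xi^\top M_t+\frac12\xi^\top\langle M\rangle_t\xi)$ is a bounded martingale for each $\xi$. Our object is
$$
e_\beta(A)=\sup_{M\in\mathscr M_\beta}\mathbb P(M_t\notin A\text{ for some }t\in[0,1]).
$$
We also set $\Psi(0)=0$, $\Psi(1)=1$ and, for $0<p<1$,
$$
\Psi(p)=\mathbb P\Big(\max_{t\le1}|W_t|\ge z\Big)=4\sum_{k\ge0}(-1)^k\bar\Phi\big((2k+1)z\big),\qquad\text{where }2\bar\Phi(z)=p.\tag{2}
$$

### 2.1 The worst-case exit probability

**Theorem 2.1.** *For all $d$, $\Sigma$ and $A$ as above, and all $\beta\in[2,\infty]$,*
$$
\Psi(p)\le e_\beta(A)\le\min\{2p,1\}.
$$
*The lower bound is an equality for symmetric slabs $\{x:|\nu^\top x|<a\}$, and the upper bound is an equality for half-spaces.*

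By (2), $\Psi(p)\ge2p-4\bar\Phi(3z)$. The correction is $O(p^9\log^4(1/p))$ as $p\to0$, and it is less than $10^{-8}$ for $p\le0.05$.

To describe the equality case, let
$$
\mathcal C(A)=\{\nu:\sup_{x\in A}\nu^\top x<\infty\}.
$$
This is the cone of outer normals to the half-spaces containing $A$. We call $A$ *acute* if $\nu^\top\Sigma\nu'\ge0$ for all $\nu,\nu'\in\mathcal C(A)$. An orthant $\prod_j(-\infty,a_j)$ with finite $a_j$ is acute exactly when all entries of $\Sigma$ are nonnegative.

**Theorem 2.2.** *If $A$ is acute, then $e_\beta(A)=\min\{2p,1\}$ for all $\beta\in[2,\infty]$. If $A$ is not acute and $p\le1/2$, then $e_\infty(A)<2p$.*

We add three comments.

- The effect is already present in the plane. Take $\Sigma=I_2$ and $A=(-\infty,a)^2$ with $p=1/2$. Every martingale in $\mathscr M_\infty$ with orthogonal coordinates exits with probability $2\sqrt2-2\approx0.83$. If the coordinates need only be orthogonal at the terminal time, the exit probability can be arbitrarily close to one.
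- For an acute set, a time-uniform error level $\delta<1$ is guaranteed over $\mathscr M_\infty$ if and only if $p\le\delta/2$. For any other convex set with $p\le0.05$, the rule $p\le\delta/2$ is optimal up to $10^{-8}$ in the level.
- The quantity $e_\infty(A)$ is also the best bound on $\mathbb P(M_t\notin A\text{ and }\langle M\rangle_t\preceq\Sigma\text{ for some }t)$ over all continuous martingales started at zero. To see this, stop when the constraint is about to fail, append a Gaussian path with the unused covariance, and reparametrize time.

The next result shows what happens below speed two. For $1\le\beta\le2$, define
$$
\Lambda_\beta(p)=\mathbb P\Big(\max_{2-\beta\le t\le1}W_t\ge z\Big),\qquad\text{where }\bar\Phi(z)=p.
$$
This increases strictly from $\Lambda_1(p)=p$ to $\Lambda_2(p)=\min\{2p,1\}$.

**Theorem 2.3.** *Let $1\le\beta\le2$ and $0<p<1$.*

*(a) Every acute set with $\mathbb P(G\notin A)=p$ satisfies $e_\beta(A)\ge\Lambda_\beta(p)$.*

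*(b) Let $\Sigma=\frac12(I_d+\mathbf 1\mathbf 1^\top)$ and $A_d=(-\infty,u_d)^d$, with $u_d$ chosen so that $\mathbb P(G\notin A_d)=p$. Then $e_\beta(A_d)\to\Lambda_\beta(p)$ as $d\to\infty$.*

*(c) Let $\Sigma=I_d$ and $A_d=(-u_d,u_d)^d$, again with $\mathbb P(G\notin A_d)=p$. Then, as $d\to\infty$,*
$$
e_1(A_d)\to1-(1-p)^2,\qquad e_\beta(A_d)\to\min\{2p,1\}\quad\text{for every fixed }\beta>1.
$$

Thus $\Lambda_\beta(p)$ is the exact infimum of $e_\beta$ over all dimensions, covariances and acute sets with the given $p$. In particular, the speed in Theorem 2.2 cannot be lowered. In example (b) with $p\le1/2$, calibrating a band by simulating Brownian motion understates the worst-case error by a factor that tends to two.

Our constructions do not keep the covariance rate bounded below, and in general they cannot. Suppose that $\beta<\infty$ and that we also require $\langle M\rangle_t-\langle M\rangle_s\succeq\alpha(t-s)\Sigma$ for a fixed $\alpha\in(0,1]$. Then the worst case in example (b) tends to $p$; see Appendix B.4.

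### 2.2 Application to martingale difference sequences

Call a sequence *conditionally Gaussian* if $X_k\mid\mathscr F_{k-1}\sim\mathcal N(0,V_k)$ for all $k$. Under Assumption 1.1, such a sequence has $S_n/\sqrt n\sim\mathcal N(0,\Sigma)$ exactly. Set $w=\log_+d$ if $A$ is a hyper-rectangle, and $w=d$ otherwise.

**Theorem 2.4.** *Let $n\ge3$ and $2<\beta<\infty$. There is a conditionally Gaussian sequence satisfying Assumption 1.1, with $V_k\preceq\beta\Sigma$ for all $k$, such that*
$$
\mathbb P\big(S_k/\sqrt n\notin A\text{ for some }0\le k\le n\big)\ge\Psi(p)-\frac{C\log(nw)}{\sqrt{(1-2/\beta)\,n}}.
$$
*If $A$ is acute, $\Psi(p)$ may be replaced by $\min\{2p,1\}$.*

For hyper-rectangles, the dimension enters only through $\log\log d$. In the other direction, reflection turns terminal Berry–Esseen bounds into time-uniform ones. Write $d_{\mathsf K}$ for the Kolmogorov distance over hyper-rectangles.

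**Proposition 2.5.** *For any martingale difference sequence and any hyper-rectangle $A$, the probability (1) is at most*
$$
2p+2\sup_\epsilon d_{\mathsf K}\Big(n^{-1/2}\sum_{k=1}^n\epsilon_kX_k,\ \mathcal N(0,\Sigma)\Big),
$$
*where the supremum is over predictable signs $\epsilon_k\in\{-1,1\}$.*

Suppose that $\Sigma$ has unit diagonal. Consider all sequences satisfying Assumption 1.1 together with
$$
\max_j(V_k)_{jj}\le\beta,\qquad \mathbb E\|X_k\|_\infty^3\le(\gamma\log_+d)^{3/2}.
$$
This class is invariant under predictable signs. Theorem 2.5 of Wu et al. (2026) bounds $d_{\mathsf K}$ on it by $C(\gamma+\beta)^{3/8}(\log_+d)^{3/2}n^{-1/8}$. If $\beta\ge3$ and $\gamma$ exceeds an absolute constant, the class contains the speed-three sequence of Theorem 2.4. Hence, for each hyper-rectangle, the supremum $e_n^*(A)$ of (1) over this class satisfies
$$
\Psi(p)-\frac{C\log(n\log_+d)}{\sqrt n}\le e_n^*(A)\le2p+C(\gamma+\beta)^{3/8}(\log_+d)^{3/2}n^{-1/8}.
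$$

## A Preliminary facts

**Theorem A.1** (Time change; Revuz and Yor, 1999, Chapter V). *A real continuous martingale $M$ with $M_0=0$ can be written as $M_t=W_{\langle M\rangle_t}$, possibly on an enlarged probability space.*

**Theorem A.2** (Anti-concentration). *Let $Z\sim\mathcal N(0,I_d)$ and $\delta>0$.*

*(i) (Ball, 1993.) Enlarging a convex set by Euclidean distance $\delta$ increases its probability under $Z$ by at most $Cd^{1/4}\delta$.*

*(ii) (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1.) For unit vectors $\nu_1,\dots,\nu_d$, moving every endpoint outward by $\delta$ increases $\mathbb P(a_j<\nu_j^\top Z<b_j\text{ for all }j)$ by at most $C\delta\sqrt{\log_+d}$.*

**Theorem A.3** (Borell, 1985). *Let $Z,Z'$ be standard Gaussian vectors, jointly Gaussian with cross-covariance $\rho I_d$, where $0\le\rho<1$. Among Borel sets $E,F$ of given Gaussian measures, $\mathbb P(Z\in E,Z'\in F)$ is maximized by half-spaces $\{x_1\ge a\}$ and $\{x_1\ge b\}$.*

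**Theorem A.4** (Jacobi's product formula; Whittaker and Watson, 1927, Chapter XXI). *For $0<r<1$ and real $s\neq0$,*
$$
J(s):=\sum_{k\ge0}(-1)^kr^{k(k+1)}\frac{\sinh((k+\frac12)s)}{\sinh(s/2)}=\prod_{m\ge1}(1-r^{2m})(1-2r^{2m}\cosh s+r^{4m}).
$$

We also use the recession cone $\mathcal R(A)=\{v:A+tv\subseteq A\text{ for all }t\ge0\}$. For open convex $A$, the closed cones $\mathcal R(A)$ and $\overline{\mathcal C(A)}$ are polar to each other (Rockafellar, 1970, Sections 8 and 14).

## B Proofs

### B.1 The upper bounds

Let $M\in\mathscr M_\infty$, and let $\tau$ be the first time at which $M_t\notin A$, with $\tau=\infty$ if there is none. The martingale $\widetilde M_t=2M_{t\wedge\tau}-M_t$ has the same quadratic variation as $M$, so $\widetilde M_1\sim\mathcal N(0,\Sigma)$.

If $\tau=\infty$, then $M_1=\widetilde M_1\in A$. If $\tau\le1$, the midpoint of $M_1$ and $\widetilde M_1$ is $M_\tau\notin A$, so at least one of them lies outside $A$. Therefore
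$$
\mathbb P(\tau\le1)=2p-\mathbb P(M_1\notin A,\ \widetilde M_1\notin A).\tag{3}
$$
This proves the upper bound in Theorem 2.1. The equalities for slabs and half-spaces follow from Theorem A.1 applied to $\nu^\top M$.

Proposition 2.5 follows from the same midpoint argument. Take $\epsilon_k=1$ up to and including the first exit time, and $\epsilon_k=-1$ afterwards.

**Strict inequality in Theorem 2.2.** Suppose that $p\le1/2$ and $A$ is not acute. Then $0\in A$. Otherwise, separation and $p\le1/2$ would force $A$ to be a half-space, which is acute. By continuity of the paths, $M_\tau\in\overline A$ on $\{\tau\le1\}$.

Choose $\nu,\nu'\in\mathcal C(A)$ with
$$
\nu^\top\Sigma\nu=\nu'^\top\Sigma\nu'=1,\qquad \nu^\top\Sigma\nu'=-\rho<0.
$$
Choose $a,a'$ with $A\subseteq\{\nu^\top x<a,\ \nu'^\top x<a'\}$, and let $R>a$. On the event $\{\nu^\top M_1\ge R\}$, we have $M_1\notin A$ and $\nu^\top\widetilde M_1\le2a-R$. If in addition $\widetilde M_1\in A$, then
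$$
(\nu+\rho\nu')^\top\widetilde M_1\le2a+\rho a'-R.
$$
The left side is centered Gaussian with variance $1-\rho^2$. Hence
$$
\mathbb P(M_1\notin A,\ \widetilde M_1\notin A)\ge\bar\Phi(R)-\mathbb P\big(\sqrt{1-\rho^2}\,W_1\ge R-2a-\rho a'\big).
$$
The right side does not depend on $M$ and is positive for large $R$. Now apply (3). ∎

### B.2 Steering the covariance toward a line

In B.2 and B.3 we change coordinates linearly so that $\Sigma=I$. Acuteness then means that $\nu^\top\nu'\ge0$ on $\mathcal C(A)$. We assume $d\ge2$; if $d=1$, add a coordinate that $A$ does not constrain.

For $P\succ0$, let
$$
\pi(x,P)=\mathbb P(x+P^{1/2}Z\in A),\qquad Z\sim\mathcal N(0,I).
$$
Fix $h\in(0,1)$ and an integer $K\ge1$. Starting from $x_0=0$ and $P_0=I$, we define a position $x_k$ and an unspent covariance $P_k$.

Given $(x_{k-1},P_{k-1})=(x,P)$, let $g=-\nabla_x\pi(x,P)$. If this vector is zero, use instead a fixed nonzero $g\in\mathcal C(A)$. Put
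$$
c_k=\frac{Pg}{\sqrt{g^\top Pg}},\qquad D_k=h(P-c_kc_k^\top),\qquad P_k=P-D_k=(1-h)P+hc_kc_k^\top.\tag{4}
$$
Conditionally on the past, let $x_k-x_{k-1}\sim\mathcal N(0,D_k)$.

With $\theta=P^{1/2}g/|P^{1/2}g|$ and $\Pi=I-\theta\theta^\top$, we have
$$
D_k=hP^{1/2}\Pi P^{1/2}\succeq0,\qquad P_k=P^{1/2}(I-h\Pi)P^{1/2}\succ0.\tag{5}
$$

**Proposition B.1.** *Let $\varepsilon=(1-h)^{K/4}$. Then the following hold.*

*(a) $\sum_{k=1}^K\|D_k\|+\|P_K\|\le2$.*

*(b) $\lambda_2(P_K)\le\varepsilon^2$.*

*(c) $\mathbb E\big(\pi(x_K,P_K)-(1-p)\big)^2\le Kh^2/4$.*

*(d) If $A$ is acute, there are a unit top eigenvector $e$ of $P_K$ and a vector $v$ such that $-v\in\mathcal R(A)$ and $|v-\sqrt{\lambda_1(P_K)}\,e|\le2\varepsilon$.*

**Proof of (a).** By (4),
$$
D_k=\frac h{1-h}(P_k-c_kc_k^\top).
$$
Since this matrix is positive semidefinite, $c_k=P_k^{1/2}y$ for some $y$ with $|y|\le1$.

Work in an orthonormal eigenbasis $e_1,e_2,\dots$ of $P_k$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and put $H=I-yy^\top$. Using $P_k\preceq\mu_2I+(\mu_1-\mu_2)e_1e_1^\top$ and $y_1^2+y_2^2\le1$, we get
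$$
\begin{aligned}
\|P_k-c_kc_k^\top\|=\|H^{1/2}P_kH^{1/2}\|
&\le\mu_2+(\mu_1-\mu_2)(1-y_1^2)\\
&\le\mu_1(1-y_1^2)+\mu_2(1-y_2^2)\\
&=\sum_{i=1}^2e_i^\top(P_k-c_kc_k^\top)e_i .
\end{aligned}
$$
Thus $\|D_k\|\le\sum_{i\le2}e_i^\top D_ke_i$. Ky Fan's maximum principle now gives
$$
(\lambda_1+\lambda_2)(P_{k-1})\ge\sum_{i=1}^2e_i^\top(P_k+D_k)e_i\ge(\lambda_1+\lambda_2)(P_k)+\|D_k\|.
$$
Sum over $k$ and use $(\lambda_1+\lambda_2)(I)=2$.

**Proof of (b).** The product of the two largest singular values is submultiplicative, being the operator norm on the second exterior power. For $I-h\Pi$, this product equals $1-h$. By (5),
$$
\lambda_2(P_K)^2\le\lambda_1(P_K)\lambda_2(P_K)\le(1-h)^K.
$$

**Proof of (c).** Condition on the past before step $k$. Put $f(z)=\mathbf 1_A(x+P^{1/2}z)$ and write $x_k=x+\sqrt h\,P^{1/2}\Pi\xi$, where $\xi$ is standard Gaussian. For an independent copy $\xi'$,
$$
\pi(x_k,P_k)=\mathbb E\big[f\big(\sqrt h\,\Pi\xi+\sqrt{1-h}\,\Pi\xi'+\theta\theta^\top\xi'\big)\,\big|\,\xi\big].
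$$
Let $\bar f$ be the function on $\theta^\perp$ obtained by averaging $f$ over the $\theta$-coordinate. The display is the Mehler operator with parameter $\sqrt h$ applied to $\bar f$. This operator multiplies the Hermite component of degree $j$ by $h^{j/2}$.

The component of degree zero is $\pi(x,P)$. The component of degree one vanishes, since its coefficient vector is
$$
\Pi\,\mathbb E[\xi f(\xi)]=\Pi P^{1/2}\nabla_x\pi(x,P)=0.
$$
So $\pi(x_k,P_k)$ is a martingale, and each increment has conditional variance at most $h^2\operatorname{Var}\bar f\le h^2/4$. Its initial value is $1-p$.

**Proof of (d).** The function $\pi(\cdot,P)$ is nondecreasing in every direction of $\mathcal R(A)$. By polarity, $g\in\overline{\mathcal C(A)}$.

We claim that $\nu^\top P_k\nu'\ge0$ for all $\nu,\nu'\in\overline{\mathcal C(A)}$. For $k=0$ this is acuteness. If it holds for $k-1$, then $\nu^\top c_k\ge0$ for all such $\nu$, and (4) gives the claim for $k$. In particular, $-c_k\in\mathcal R(A)$ for every $k$.

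Iterating (4) gives
$$
P_K=\eta I+\sum_{k=1}^K\omega_kc_kc_k^\top,\qquad \eta=(1-h)^K,\quad \omega_k=h(1-h)^{K-k}.
$$
Write $\lambda_i=\lambda_i(P_K)$ and note that $\eta\le\lambda_2\le\varepsilon^2$. If $\lambda_1\le2\eta$, take $v=0$. Otherwise, choose the sign of $e$ so that
$$
\sigma:=\sum_k\omega_k(c_k^\top e)_+^2\ge\frac{\lambda_1-\eta}2\ge\frac{\lambda_1}4,
$$
and set
$$
v=\frac{\sqrt{\lambda_1}}\sigma\sum_k\omega_k(c_k^\top e)_+\,c_k.
$$
Then $-v\in\mathcal R(A)$ and $v^\top e=\sqrt{\lambda_1}$. For a unit vector $u\perp e$, the Cauchy–Schwarz inequality gives
$$
|v^\top u|\le\sqrt{\lambda_1/\sigma}\,\sqrt{u^\top P_Ku}\le2\varepsilon.\qquad∎
$$

### B.3 Proof of the lower bounds in Theorems 2.1, 2.2 and 2.4

We need a one-dimensional lemma, which is proved in Appendix C.

**Lemma B.2.** *Let $U$ be an open interval, possibly empty or unbounded, and let $q=\mathbb P(W_1\notin U)$.*

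*(a) The probability that $W_t\notin U$ for some $t\in[0,1]$ is at least $\Psi(q)$. If $U$ is empty, a half-line or $\mathbb R$, it equals $\min\{2q,1\}$.*

*(b) Restricting $t$ to $\{0,1/m,\dots,1\}$ lowers this probability by at most $C\sqrt{\log(2m)/m}$.*

*(c) The function $\Psi$ is 2-Lipschitz on $[0,1]$.*

Let $\psi(q)=\min\{2q,1\}$ if $A$ is acute, and $\psi=\Psi$ otherwise. Take $h=T/K$ with $0<T\le K/2$, so that $\varepsilon\le e^{-T/4}$.

After the $K$ blocks of B.2, we spend the remaining covariance in a final block
$$
Y_t=x_K+P_K^{1/2}B_t,\qquad0\le t\le1,
$$
where $B$ is an independent standard Brownian motion in $\mathbb R^d$. Since $\sum_kD_k+P_K=I$, we have $Y_1\sim\mathcal N(0,I)$.

**Step 1: Compare the final block with motion on a line.** In the acute case, take $e$ and $v$ from Proposition B.1(d). Otherwise, take a unit top eigenvector $e$ and put $v=\sqrt{\lambda_1(P_K)}\,e$. The process $W_t=e^\top B_t$ is a standard Brownian motion independent of the first $K$ blocks.

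If the original set is a hyper-rectangle, then in the present coordinates it has the form $\{a_j<\nu_j^\top x<b_j\text{ for all }j\}$, where the unit vectors $\nu_j$ form a basis. In this case, put $\|y\|_*=\max_j|\nu_j^\top y|$. For other sets, put $\|y\|_*=|y|$.

Conditionally on the first $K$ blocks, $P_K^{1/2}B_t-vW_t$ is a Brownian motion whose covariance has norm at most $9\varepsilon^2$. Doob's inequality and the standard bound for Gaussian maxima show that
$$
R:=\max_{t\le1}\|Y_t-x_K-vW_t\|_*\qquad\text{satisfies}\qquad\mathbb ER\lesssim\varepsilon\sqrt w.\tag{6}
$$

**Step 2: Bound the exit probability.** For $\delta>0$, let $A^\delta$ be the open $\delta$-neighborhood of $A$ in $\|\cdot\|_*$. Define
$$
U=\{s\in\mathbb R:x_K+sv\in A^\delta\},
$$
and let $q$ be the conditional probability that $W_1\notin U$, given the first $K$ blocks. The set $U$ is an open interval. In the acute case, $-v$ is a recession direction of $A^\delta$, so $U$ is empty, a half-line or $\mathbb R$.

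On $\{R<\delta\}$, the event $W_t\notin U$ implies $Y_t\notin A$. Lemma B.2(a) therefore gives
$$
\mathbb P(Y\text{ leaves }A)\ge\mathbb E\psi(q)-\mathbb P(R\ge\delta).
$$
Also on $\{R<\delta\}$, the indicators of $\{Y_1\in A\}$ and $\{W_1\in U\}$ can differ only if $Y_1\in A^{2\delta}\setminus A$. By (6) and Theorem A.2,
$$
\mathbb E\big|q-(1-\pi(x_K,P_K))\big|\le\mathbb P(R\ge\delta)+\mathbb P(Y_1\in A^{2\delta}\setminus A)\lesssim\sqrt w\,(\varepsilon/\delta+\delta).
$$
Choose $\delta=\sqrt\varepsilon$. Proposition B.1(c) and the Lipschitz property of $\psi$ yield
$$
\mathbb P(Y\text{ leaves }A)\ge\psi(p)-C\Big(\frac T{\sqrt K}+e^{-T/8}\sqrt w\Big).\tag{7}
$$
If $Y$ is observed only on a grid with $m$ steps, Lemma B.2(b) shows that the same argument loses an additional $C\sqrt{\log(2m)/m}$.

**Step 3: Run the blocks in continuous time.** Run block $k$ for time $\|D_k\|/2$ at the constant covariance rate $2D_k/\|D_k\|$. Run the final block in the same way for time $\|P_K\|/2$, and then stay constant. Each rate is known when its block begins and is at most $2I$.

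By Proposition B.1(a), the total duration is at most one. The resulting martingale therefore belongs to $\mathscr M_2$. Letting $T\to\infty$ and $T^2/K\to0$ in (7) gives $e_2(A)\ge\psi(p)$. This completes the proofs of Theorems 2.1 and 2.2.

**Step 4: Run the blocks in $n$ steps.** Put $\kappa=1-2/\beta$ and $L=\log(nw)$. We may assume $\kappa n\ge CL^2$ for a large constant $C$, since otherwise the asserted bound is trivial. Choose
$$
T=4L,\qquad K=\lfloor\kappa n/4\rfloor.
$$
Split block $k$ into $m_k=\lceil n\|D_k\|/\beta\rceil$ conditionally independent Gaussian steps. On the scale of the $X_j$, each has covariance $nD_k/m_k\preceq\beta I$.

By Proposition B.1(a), the number $m$ of steps left satisfies
$$
m\ge n-\frac n\beta(2-\|P_K\|)-K\ge\frac{n\|P_K\|}\beta+\frac{\kappa n}2.
$$
Give each remaining step the covariance $nP_K/m\preceq\beta I$. All these covariances are predictable, and their sum is $nI$.

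Apply the grid version of (7), conditionally on the first $K$ blocks where $m$ is concerned. The total error is at most
$$
C\Big(\frac L{\sqrt{\kappa n}}+\frac1{\sqrt n}+\sqrt{\frac{\log n}{\kappa n}}\Big)\lesssim\frac L{\sqrt{\kappa n}}.
$$
This proves Theorem 2.4. ∎

### B.4 Proof of Theorem 2.3

We return to the original coordinates and first record a consequence of (7). Let $1<\beta<2$ and $s=2-\beta$. Run Brownian motion at rate $\beta\Sigma$ for time $s/\beta$, reaching a point $Y\sim\mathcal N(0,s\Sigma)$. The unspent covariance is $(1-s)\Sigma$, and the remaining time is $2(1-s)/\beta$. A speed-two construction for this covariance, fitted into the remaining time, has rate at most $\beta\Sigma$.

Suppose that $A_y\supseteq A$ is an acute set, chosen measurably from a finite family. The construction is measurable in its starting point, and the error in (7) is uniform over sets. Applying it conditionally on $Y$ gives
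$$
e_\beta(A)\ge\mathbb E\min\{2q(Y),1\},\qquad q(y)=\mathbb P(y+\sqrt{1-s}\,G\notin A_y).\tag{8}
$$

**Part (a).** The case $\beta=1$ is immediate, and the case $\beta=2$ is Theorem 2.2. Otherwise use (8) with $A_y=A$. Then
$$
\mathbb E\min\{2q(Y),1\}=2p-2\sup_E\mathbb E\big[(q(Y)-\tfrac12)\mathbf 1_E(Y)\big],
$$
where the supremum is over Borel sets. By Theorem A.3 with $\rho=\sqrt s$, this supremum can only increase if $A$ is replaced by a half-space of the same Gaussian measure. For a half-space, the left side equals $\Lambda_\beta(p)$, by the reflection principle after time $s$.

**Part (b).** The sets are acute, so part (a) gives the lower bound. The case $\beta=2$ follows from Theorem 2.2, so let $\beta<2$.

Write $G_j=(Z_0+Z_j)/\sqrt2$ with independent standard normal variables. Since $\max_{1\le j\le d}Z_j-\sqrt{2\log d}\to0$ in probability,
$$
u_d=\sqrt{\log d}+z/\sqrt2+o(1),\qquad\bar\Phi(z)=p.
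$$
For $M\in\mathscr M_\beta$, put $\overline M=d^{-1}\sum_jM_j$ and $N_j=M_j-\overline M$. Then
$$
\langle\overline M\rangle_1=\sigma_d^2:=\tfrac12(1+1/d),\qquad\langle N_j\rangle_1\le\tfrac12.
$$
Fix $t_0<1/\beta$ with $\beta(1-t_0)<1$, and set $\vartheta=\beta t_0<1$. We have $\langle N_j\rangle_{t_0}\le\vartheta/2$. Theorem A.1 and a union bound show that, outside an event of probability at most $4d\,\bar\Phi(\sqrt{2\log d})=o(1)$,
$$
\max_j\max_{t\le t_0}N_j(t)\le\sqrt{\vartheta\log d},\qquad\max_j\max_{t\le1}N_j(t)\le\sqrt{\log d}.
$$

When these bounds hold, an exit by time $t_0$ requires $\max_t\overline M_t\ge u_d-\sqrt{\vartheta\log d}$. This threshold tends to infinity, so the probability is $o(1)$. A later exit requires
$$
\max_{t\ge t_0}\overline M_t\ge z/\sqrt2+o(1).
$$
The clock $\langle\overline M\rangle_t/\sigma_d^2$ is at least $1-\beta(1-t_0)$ at time $t_0$ and equals one at time one. All the estimates are uniform in $M$, so Theorem A.1 gives
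$$
\limsup_{d\to\infty}e_\beta(A_d)\le\mathbb P\Big(\max_{1-\beta(1-t_0)\le t\le1}W_t\ge z\Big).
$$
Letting $t_0\uparrow1/\beta$ proves (b).

If the covariance rate is also at least $\alpha\Sigma$, we may use any $t_0$ sufficiently close to one, with $\vartheta=1-\alpha(1-t_0)$. This works for every finite $\beta$. Letting $t_0\uparrow1$ gives the limit $p$ stated after Theorem 2.3.

**Part (c).** Let $p_1=2\bar\Phi(u_d)$. Then $dp_1\to-\log(1-p)$ and $u_d\sim\sqrt{2\log d}$. Brownian motion has independent coordinates, and $\Psi(p_1)\sim2p_1$. Hence
$$
e_1(A_d)=1-(1-\Psi(p_1))^d\to1-(1-p)^2.
$$

By monotonicity in $\beta$, it remains to treat $1<\beta<2$. Use (8) with the orthant
$$
A_y=\{x:\operatorname{sgn}(y_j)x_j<u_d\text{ for all }j\},\qquad\operatorname{sgn}(0)=1.
$$
This orthant is acute because $\Sigma=I$. Let $q_0(y)=\mathbb P(y+\sqrt{1-s}\,G\notin A_d)$. Every omitted face is at distance at least $u_d$ from $y$, so
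$$
0\le q_0(y)-q(y)\le d\,\bar\Phi(u_d/\sqrt{1-s})\to0.
$$
Moreover, $\mathbb Eq_0(Y)=p$ and
$$
\mathbb E(1-q_0(Y))^2=(1-2p_1+p_2)^d,
$$
where $p_2$ is the probability that two standard normals with correlation $s$ both have modulus at least $u_d$. Considering their sum and difference gives
$$
p_2\le4\bar\Phi\big(u_d\sqrt{2/(1+s)}\big)=o(1/d).
$$
Thus $\mathbb E(1-q_0(Y))^2\to(1-p)^2$, and $q(Y)\to p$ in probability. The claim follows from (8) and the upper bound in Theorem 2.1. ∎

## C Proof of the supporting lemma

We prove Lemma B.2, starting with its last part.

**Part (c).** For $0\le z<z'$,
$$
\mathbb P\Big(z\le\max_{t\le1}|W_t|<z'\Big)\le2\,\mathbb P\Big(z\le\max_{t\le1}W_t<z'\Big)=4\big(\bar\Phi(z)-\bar\Phi(z')\big).
$$
This is the asserted Lipschitz bound. In particular, $\Psi(q)\le\min\{2q,1\}$.

**Part (a).** If $0\notin U$, the exit probability is one and $q\ge1/2$. If $U$ is unbounded and contains zero, the reflection principle gives $2q$. By symmetry, it remains to treat $U=(-a,b)$ with $0<a\le b<\infty$.

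Put $\ell=a+b$. The method of images gives the exit probability
$$
F(a,b)=2\sum_{k\ge0}(-1)^k\big[\bar\Phi(a+k\ell)+\bar\Phi(b+k\ell)\big].
$$
Set $r=e^{-\ell^2/2}$ and $s=\ell(b-a)/2\in[0,\ell^2/2)$. Termwise differentiation yields
$$
-\frac{\partial_aF}{2\varphi(a)}=f(s),\qquad-\frac{\partial_bF}{2\varphi(b)}=f(-s),
$$
where
$$
f(s)=\sum_{k\ge0}(-1)^kr^{k(k+1)}\big[(k+1)e^{ks}+ke^{-(k+1)s}\big].
$$
With $J$ as in Theorem A.4, the addition formulas give
$$
\begin{aligned}
f(s)-f(-s)&=2\sum_{k\ge0}(-1)^kr^{k(k+1)}\big[(k+1)\sinh(ks)-k\sinh((k+1)s)\big]\\
&=-4\sinh^2(s/2)\,J'(s).
\end{aligned}
$$
For $0\le s<\ell^2/2$, each factor
$$
1-2r^{2m}\cosh s+r^{4m}=(1-r^{2m}e^s)(1-r^{2m}e^{-s})
$$
is positive and decreasing in $s$. Hence $J'(s)\le0$ and $f(s)\ge f(-s)$.

Now move along the curve $\bar\Phi(a)+\bar\Phi(b)=q$, parametrized by $t=\bar\Phi(a)\ge q/2$. On this curve,
$$
\frac{dF}{dt}=2\big(f(s)-f(-s)\big)\ge0.
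$$
So $F$ is smallest at $a=b$, where it equals $\Psi(q)$.

**Part (b).** We may assume $0\in U$. Outside an event of probability $C/m$, the oscillation of $W$ on every grid cell is at most $\delta=C\sqrt{\log(2m)/m}$. Suppose this holds and the path leaves $U$ while its grid values do not. Then $\max_{t\le1}W_t$ or $\min_{t\le1}W_t$ lies within $\delta$ of a finite endpoint of $U$. Both variables have densities bounded by one, so this has probability at most $C\delta$. ∎
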